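# An Asymptotically Sharp Margin for Feature Selection with Rationally Biased Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm $\mathrm{GS}^{(m)}$ of Margaritis searches for a Markov boundary by testing sets of up to $m$ features, at a cost exponential in the margin $m$. If the target is a noisy Boolean function of $k$ independent fair bits, parity forces $m=k$. We study the worst-case margin, given an independence oracle, when the bits share a rational bias $p=a/b$ in lowest terms with $2\le a\le b/2$. Letting first $k$ and then $b$ grow, we show that it is asymptotic to

$$\frac{2pk}{(1+\sqrt{2\kappa})^2},\qquad \kappa=\max\Big\{1,\frac{p\log a}{h(p)}\Big\},$$

where $h$ is the binary entropy. For $a\le\sqrt b$ this equals $(6-4\sqrt2)pk$, and beyond that point it depends on the size of the numerator. The matching examples are nearly balanced functions that are exactly independent of every smaller set of inputs. For each individual bias of this form the margin grows linearly but is eventually below $k/5$, and at bit probability $0.6$ it is eventually below $0.155k$.

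## 1 Introduction and Motivation

An ideal answer to a feature selection problem is a Markov boundary, a minimal set of features given which the rest say nothing about the target [1]. Algorithms that add one feature at a time can miss it, because several features may be informative only together. Margaritis [2] addressed this with $\mathrm{GS}^{(m)}$, which adds up to $m$ features at once and performs on the order of $n^m$ tests in a domain of $n$ features. The margin is thus the exponent of the running time, and one would like to know how small it can safely be.

For independent fair bits, parity shows that no saving is possible. The synthetic experiments of [2], however, use bits that equal 1 with probability $0.6$, and under any bias each input of a parity is correlated with its output. Does a smaller margin then suffice for *every* Boolean target? If so, which functions take the place of parity, and how large a margin do they force?

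In this paper we answer these questions for rational biases other than $1/b$ and $1-1/b$. We obtain the worst-case margin up to a factor that tends to 1 as the denominator grows, uniformly in the numerator. Most of the work lies in the lower bound, which requires a Boolean function satisfying exponentially many equations exactly. To build it we prove a rounding theorem for hypergraphs with prescribed degrees.

Section 2 discusses earlier work and Section 3 gives definitions. Section 4 states the main theorem, and Section 5 describes the hard domains. We return to bit probability $0.6$ in Section 6 and conclude in Section 7. Full proofs are in the appendices.

## 2 Related Work

$\mathrm{GS}^{(m)}$ extends the grow-shrink algorithm [3]. Marx, Gretton and Mooij [4] and Lee, Krishnamoorthy and Piatkowski [5] also recover Markov blankets in the presence of interactions. These methods take a bound on the order of interaction as an assumption, whereas we ask which bound the distribution of the features implies. The underlying property of Boolean functions is correlation immunity [6]. Joshi, Misiakiewicz and Srebro [7] show that closely related parameters control statistical query complexity under product distributions.

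Bias is known to help. Mossel, O'Donnell and Servedio [8] observed that, outside a set of product distributions of measure zero, every relevant variable is correlated with the target. Quantitative versions exist for random biases [9] and for biases chosen by the learner [10]. The closest work is that of Arpe and Mossel [11]. They relate immunity to multiple roots of a polynomial, and deduce that order $\lceil k/t\rceil$ suffices for at least one of any $t$ distinct biases. They also show that only finitely many biases are exceptional for each $k$. For a single fixed bias and growing $k$, their bound is $k$. We combine their polynomial with divisibility and with the Krawtchouk argument that Tietäväinen [12] used for covering radii.

Our lower bound draws on design theory. For biases bounded away from zero we use the theorem of Kuperberg, Lovett and Peled [13]. Small biases require design-like families whose strength is almost their block size, with both linear in the number of points. The theorem of [13] needs much larger blocks, and that of Keevash [14] needs many more points. Our proof for this range follows the absorption plan of [14, 15] and uses the integral decoders of [16, 17]. We also borrow nearest-plane rounding [18] and the equilibrium potential of Gross and Witten [19].

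## 3 Notation and Preliminaries

Throughout, $p=a/b\in(0,1)$ is in lowest terms, $q=1-p$ and $\beta=b-a$. The symbol $\log$ denotes the binary logarithm. We identify $x\in\{0,1\}^k$ with a subset of $[k]$, and call the family $\Omega_j$ of $j$-subsets *level* $j$. Expectations over $x$ refer to independent bits of bias $p$, so level $j$ has probability $\pi_j=\binom kjp^jq^{k-j}$.

Given an independence oracle, $\mathrm{GS}^{(m)}$ starts from $\mathbf S=\varnothing$. While some set of at most $m$ further features is dependent on the target $X$ given $\mathbf S$, it adds such a set. It then removes, one at a time, features that are independent of $X$ given the rest of $\mathbf S$.

**Definition 1.** *A **$(k,p)$-domain** has independent features, among them $k$ bits of bias $p$. Its target is a Boolean function of these bits, inverted independently with a fixed probability below $1/2$.*

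The Markov boundary of such a domain consists of the bits on which the function depends.

**Definition 2.** *A real function $g$ on $\{0,1\}^k$ is **null** (of order $m$) if $\mathbb E[g(x)\prod_{i\in S}x_i]=0$ whenever $|S|\le m$. It is **$m$-immune** if $g-\mathbb Eg$ is null. The **worst-case margin** $M(k,p)$ is the least $m$ for which every $m$-immune function $f:\{0,1\}^k\to\{0,1\}$ is constant.*

Intuitively, an $m$-immune Boolean function is independent of any $m$ of its inputs. We have $M(k,1/2)=k$ and $M(k,p)=M(k,1-p)$, so we assume $p\le1/2$.

**Lemma 1.** *$\mathrm{GS}^{(m)}$ returns the Markov boundary in every $(k,p)$-domain if and only if $m\ge M(k,p)$.*

We also identify $g$ with the polynomial $\sum_xg(x)\prod_{i\in x}z_i$. Setting every $z_i=u$ gives its *enumerator*, whose $j$-th coefficient is the sum of $g$ over level $j$. The expectations in Definition 2 are nonzero multiples of partial derivatives of the polynomial at $(a/\beta,\dots,a/\beta)$, which gives the following.

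**Observation 1.** *A function is null if and only if its polynomial vanishes to order at least $m+1$ at that point. Its enumerator is then divisible by $(\beta u-a)^{m+1}$. For a symmetric function, with value $g_j$ on level $j$, this divisibility is equivalent to being null, and also to $\sum_j\pi_jg_jP(j)=0$ for all polynomials $P$ of degree at most $m$.*

For $g$ on a level $j\ge m$, its *degree vector* is $(Wg)(S)=\sum_{x\supseteq S}g(x)$, indexed by the $m$-sets $S$. The corresponding sums for smaller sets are linear combinations of these.

**Observation 2.** *If $g$ is supported on one level $j\ge m$ and $Wg=0$, then $g$ is null.*

## 4 The Biased Margin Theorem

Let

$$\gamma(p)=\frac{2p}{(1+\sqrt{2\kappa})^2},\qquad\kappa=\max\Big\{1,\frac{p\log a}{h(p)}\Big\}.$$

**Theorem 2 (Biased Margin Theorem).** *For every $\varepsilon>0$ there is $b_0$ such that, if $b\ge b_0$ and $2\le a\le b/2$, then for all $k\ge k_0(p,\varepsilon)$,*

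$$(1-\varepsilon)\gamma(p)k\le M(k,p)\le(1+\varepsilon)\gamma(p)k.$$

*The lower bound is witnessed by functions whose mean tends to $1/2$ as $k\to\infty$.*

The formula has three regimes as $b\to\infty$.

| Numerator | Asymptotic value of $M(k,p)/k$ |
|---|---|
| $2\le a\le\sqrt b$ | $(6-4\sqrt2)\,p$ |
| $a=b^{\theta+o(1)}$, $\frac12<\theta<1$ | $2p\big/\big(1+\sqrt{2\theta/(1-\theta)}\big)^2$ |
| $a=b^{1-o(1)}$ | $h(p)/\log b$ |

Intuitively, the answer is decided by the lowest level on which an $m$-immune function differs from its value at $\varnothing$. Divisibility requires this level to exceed $m$ and to contain roughly $a^m$ points or more. Positivity requires it to lie below about $(\sqrt{pk}-\sqrt{m/2})^2$ when $p$ is small. The theorem says that, to leading order, there is no other obstruction.

For an individual bias we have the following.

**Theorem 3.** *If $2\le a\le b/2$, then*

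$$0<\liminf_{k\to\infty}\frac{M(k,p)}k\le\limsup_{k\to\infty}\frac{M(k,p)}k\le\frac{2p}{3+2\sqrt{2q}}<\frac15.$$

By a standard planting argument, the margin also limits every other algorithm whose tests have bounded size.

**Corollary 4.** *Fix $k$, $p$ and $w\ge2k$. Consider randomized algorithms whose independence queries each involve at most $w$ features. To find the Markov boundary with probability $2/3$ in every $(k,p)$-domain with $n$ features, $\Theta(n^{M(k,p)})$ queries are necessary and sufficient.*

## 5 A Family of Hard Domains

We construct immune functions in three phases.

1. Find a real immune function that is close to $1/2$ on a window of levels and zero elsewhere.
2. Perturb it by a small null function so that, on each level, its degree vector is that of an integer-valued function.
3. Replace it, level by level, with a Boolean function having the same degree vector.

For small biases, the third phase uses the following result.

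**Theorem 5 (Rounding Theorem).** *For every $\varepsilon\in(0,1)$ there is $C$ with the following property. Suppose that $1\le m\le(1-\varepsilon)j$, $j\ge C$ and $Cj\le k\le2^j$. If $\varphi:\Omega_j\to[1/4,3/4]$ has the same degree vector as some integer-valued function, then it has the same degree vector as some $f:\Omega_j\to\{0,1\}$.*

The construction yields two families, which together cover the range of Theorem 2.

**Proposition 6 (Small bias).** *For every $\varepsilon\in(0,1)$ there is $p_0>0$ with the following property. Fix a rational $p\le p_0$, and put*

$$\kappa'=\max\Big\{1,\frac{\log a}{\log(1/p)}\Big\},\qquad m=\Big\lfloor\frac{(1-\varepsilon)\,2pk}{(1+\sqrt{2\kappa'})^2}\Big\rfloor.$$

*For all large $k$ there is an $m$-immune Boolean function of mean $1/2+o(1)$.*

**Proposition 7 (Moderate bias).** *For every $\varepsilon,p_0\in(0,1/2)$ there is $\delta_0>0$ with the following property. Fix a rational $p\in[p_0,1/2]$ and*

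$$0<\delta\le\min\{\delta_0,\ (1-2\varepsilon)h(p)/\log b\}.$$

*For all large $k$ there is a $\lfloor\delta k\rfloor$-immune Boolean function of mean $1/2+o(1)$.*

Without noise, the features in these domains carry almost a full bit of information about the target. Nevertheless, $\mathrm{GS}^{(m)}$ returns the empty set.

## 6 The Near-Parity Domains

Conditioned on one input, the sign $(-1)^{|x|}$ has mean $\pm(1-2p)^{k-1}$. This is nonzero at bit probability $0.6$, and the same holds for every nonconstant restriction of parity. With an oracle, margin 1 therefore recovers a noisy parity of independent bits with the probability used in [2]. Any advantage of a larger margin on that target is a finite-sample effect.

Other functions are hard even with an oracle. A small example is "exactly three of five bits equal 1." Given this event, each bit still equals 1 with probability $0.6$, so the function is 1-immune. Theorem 3 with $p=2/5$ shows that the worst case grows linearly in $k$. It also shows that, for large $k$, margin $0.155k$ is provably sufficient for every Boolean target at this bit probability.

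## 7 Conclusion

We determined the leading constant of the worst-case margin for rational biases of large denominator, other than $1/b$ and $1-1/b$. For those two families our lower bounds hold, but we have no matching upper bound. We also have not determined the exact constant at an individual bias such as $0.6$. Theorem 2 shows that the upper bound of Theorem 3 is asymptotically tight for $2\le a\le\sqrt b$, and it would be interesting to know whether it is ever exact.

## Appendix A: Proofs of Lemma 1 and Corollary 4

*Proof of Lemma 1.* If $m<M(k,p)$, take a nonconstant $m$-immune function. Every test in the growing phase reports independence, so the output is empty.

Let $m\ge M(k,p)$, and suppose that $\mathbf S$ omits a relevant bit. Some assignment to $\mathbf S$ leaves a nonconstant restriction of the function. Viewed as a function of $k$ bits, this restriction is not $m$-immune. Hence some set of at most $m$ unselected bits is dependent on $X$ given $\mathbf S$, and growth continues. Once all relevant bits are present, shrinking removes exactly the other features. $\square$

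*Proof of Corollary 4.* Write $M=M(k,p)\le k$. Run $\mathrm{GS}^{(M)}$, examining smaller sets first. A smallest dependent set contains only relevant bits, so there are $O(n^M)$ queries, each on at most $2k$ features.

For the lower bound, give all features bias $p$ and place a nonconstant $(M-1)$-immune function on a random ordered set of $k$ features. Fix the algorithm's random choices, and follow the run in which every answer is "independent." A query of this run can have a different true answer only if it contains at least $M$ planted features. This has probability at most $2^k(w/n)^M$. The output of this run is correct with probability at most $k/n$. For $n\ge6k$, success probability $2/3$ thus requires at least $2^{-k-1}(n/w)^M$ queries. $\square$

## Appendix B: Proof of the Upper Bounds

**Lemma 8.** *Let $2\le a\le b/2$ and $0<\delta<2p$. Suppose that for infinitely many $k$ some nonconstant Boolean function is $m$-immune with $m\ge\delta k$. Then*

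$$\delta\le\xi\quad\text{and}\quad\delta\log a\le h(\xi),\qquad\text{where }\xi=\Big(\sqrt{p(1-\delta/2)}-\sqrt{q\delta/2}\Big)^2.$$

*Proof.* Let $f$ be such a function. After complementing it if necessary, $f(\varnothing)=0$. Let $c=\mathbb Ef>0$, and let $j_0$ be the lowest level on which $f$ takes the value 1.

(i) Fix any $m$ coordinates to any values $s$. Immunity gives

$$\sum_{y\in\{0,1\}^{k-m}}f(s,y)\,a^{|y|}\beta^{k-m-|y|}=c\,b^{k-m}.$$

Modulo $a$, the left side is $f(s,0)\beta^{k-m}$. Since $a\ge2$ and $\beta$ is invertible modulo $a$, the value $f(s,0)$ depends neither on the chosen coordinates nor on $s$. Hence $j_0>m$.

(ii) Let $A(u)=\sum_j\alpha_ju^j$ be the enumerator of $f$. By Observation 1, $(\beta u-a)^{m+1}$ divides $A-c(1+u)^k$. Therefore $(\beta u-a)^m$ divides $(1+u)A'-kA$, and by Gauss's lemma it does so in $\mathbb Z[u]$. The lowest nonzero coefficient of the latter polynomial is $j_0\alpha_{j_0}$. Thus $a^m\le k\binom k{j_0}\le k2^{kh(j_0/k)}$.

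(iii) Let $\chi_S=\prod_{i\in S}\frac{x_i-p}{\sqrt{pq}}$ and $e_i=\binom ki^{-1/2}\sum_{|S|=i}\chi_S$. The $e_i$ are orthonormal. Expanding $|x|=pk+\sqrt{pq}\sum_l\chi_{\{l\}}$ gives

$$\mathbb E[|x|e_i^2]=pk+(q-p)i,\qquad\mathbb E[|x|e_ie_{i+1}]=\sqrt{pq(i+1)(k-i)},$$

and $\mathbb E[|x|e_ie_{i'}]=0$ for $|i-i'|>1$. Put $r=\lfloor(\delta k-1)/2\rfloor$ and $R=\sum_{r-\sqrt k<i\le r}(-1)^ie_i$. Since $(|x|-j_0)R^2$ has degree at most $m$,

$$0\le\mathbb E[f\cdot(|x|-j_0)R^2]=c\,\mathbb E[(|x|-j_0)R^2].$$

Hence $j_0\le\mathbb E[|x|R^2]/\mathbb E[R^2]=(\xi+o(1))k$.

As $\xi\le p<1/2$, combining (iii) with (i) and (ii) proves the lemma. $\square$

The inequality $\delta\le\xi$ rearranges to $\delta\le2p/(3+2\sqrt{2q})$, which is less than $2p/5$. This proves the upper bound of Theorem 3. It also shows that the lemma applies to every positive $\delta<\limsup M(k,p)/k$.

Write such a $\delta$ as $2t^2p$, so that $0<t<1/2$. Then $\xi\le\xi':=p(1-qt)^2$, and $p/4\le\xi'\le p$. Therefore $h(\xi)\le h(\xi')\le\xi'\log(4e/p)$. With $\kappa''=\max\{1,\log a/\log(4e/p)\}$, the lemma gives $\kappa''\delta\le\xi'$, that is, $t\sqrt{2\kappa''}\le1-qt$. Consequently

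$$\limsup_{k\to\infty}\frac{M(k,p)}k\le\min\Big\{\frac{2p}{(q+\sqrt{2\kappa''})^2},\ \frac{h(p)}{\log a}\Big\}.\tag{1}$$

## Appendix C: Proof of the Rounding Theorem

We use two elementary facts. The first follows from $\mathbb E\,2^Z\le e^\mu$.

**Observation 3.** *Let $Z$ count the occurrences in a sequence of events whose conditional probabilities, given the past, are bounded by fixed numbers with sum at most $\mu$. Then $\Pr(Z\ge2\mu+2k)\le4^{-k}$.*

**Lemma 9.** *Let a finite group act linearly on an $r$-dimensional vector space, over any field, that is spanned by one orbit. Then $2kr$ or more independent uniform samples from the orbit fail to span with probability at most $re^{-2k}$.*

*Proof.* Fix a basis inside the orbit. Every translate of it has at least $i$ members outside a given subspace of codimension $i$. A uniform sample thus lies outside that subspace with probability at least $i/r$. Each sample therefore multiplies the expected codimension of the span by at most $1-1/r$. $\square$

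*Proof of Theorem 5.* Put $d=j-m\ge\varepsilon j$ and $\ell=k/j$. Write $A\lesssim B$ for $A\le K^jB$, where $K$ depends only on $\varepsilon$. Then $k\lesssim1$, and

$$\ell^i\lesssim\binom{k'}i\lesssim\ell^i\qquad(0\le i\le j,\ k/2\le k'\le k).$$

We choose $C$ last, so that each quantity shown below to be $\lesssim\ell^{-d/4}$ is at most $1/4$.

Let $\mathcal L=W(\mathbb Z^{\Omega_j})$, and define the *load* of $g$ as $\Delta(g)=\max_{|S|=m}\sum_{x\supseteq S}|g(x)|$. For any set $S'$,

$$\sum_{x\supseteq S'}|g(x)|\lesssim\ell^{\max\{m-|S'|,\,0\}}\Delta(g).\tag{2}$$

**Step 1: decoders.** Let $L=\operatorname{lcm}(1,\dots,m)$ and $N=L\binom jm$. Every $\binom mi$ divides $L$, and $L\le3^m$ [20]. For an $m$-set $S$ inside a $(j+m)$-set $U$, define an integer function supported on the $j$-subsets of $U$ by

$$g_{S,U}(x)=L\binom{-d}i\Big/\binom mi,\qquad i=|S\setminus x|.$$

If $S'\subseteq U$ is an $m$-set and $v=|S\setminus S'|$, then

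$$(Wg_{S,U})(S')=\sum_i\binom vi\binom{j-v}{m-i}\frac{L\binom{-d}i}{\binom mi}=\frac N{\binom jv}\sum_i\binom{-d}i\binom d{v-i}.$$

This is $N$ for $v=0$ and zero otherwise. Hence

$$Wg_{S,U}=N\mathbf 1_{\{S\}},\qquad N\lesssim1,\qquad\|g_{S,U}\|_1\lesssim1.\tag{3}$$

Averaging $g_{S,U}/N$ over $U$ and extending linearly defines a right inverse $W^+$ of $W$. By symmetry, $\sum_S\operatorname{avg}_U|g_{S,U}(x)|$ does not depend on $x$, so it equals $\binom km\|g_{S,U}\|_1/\binom kj$. Thus

$$\|W^+\rho\|_\infty\lesssim\ell^{-d}\|\rho\|_\infty.\tag{4}$$

**Step 2: a budget for corrections.** Let $\Theta=\Big\lceil\sqrt{k\binom{k-m}d}\Big\rceil\lesssim\ell^{d/2}$. We construct $B:\Omega_j\to\mathbb Z_{\ge0}$ with $\Delta(B)\lesssim\ell^{d/2}$, such that every $\rho\in\mathcal L$ with $\|\rho\|_\infty\le\Theta$ equals $We$ for an integer function $e$ with $|e|\le B$.

Let $\mathcal X$ be the set obtained by sampling $2k\binom km$ uniform points of $\Omega_j$. An $m$-set lies in $2k\binom jm$ samples on average. By Observation 3 and a union bound, $\Delta(\mathbf 1_{\mathcal X})\lesssim1$ with probability at least $1-2^{-k}$.

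Each prime $\nu$ dividing $N$ is at most $j$. By Lemma 9, the degree vectors of the sampled points span $\mathcal L/\nu\mathcal L$ for all these primes, except with probability at most $j2^ke^{-2k}$. Fix a sample with both properties. It generates $\mathcal L/N\mathcal L$, since a proper subgroup would lie in a subgroup of prime index dividing $N$.

Next choose a uniform $(j+m)$-set $U_S\supseteq S$ independently for each $S$. Each $m$-set lies in $\binom{j+m}m$ of these on average. By Observation 3 we can fix them so that $\Delta(\sum_S|g_{S,U_S}|)\lesssim1$.

Given $\rho$, write $\rho=We'+N\rho'$, where $e'$ is supported on $\mathcal X$ with values in $\{0,\dots,N-1\}$ and $\rho'$ is integral. Then $\|\rho'\|_\infty\le\Theta+\Delta(\mathbf 1_{\mathcal X})$, and $e=e'+\sum_S\rho'(S)g_{S,U_S}$ satisfies $We=\rho$. So we may take

$$B=N\mathbf 1_{\mathcal X}+\big(\Theta+\Delta(\mathbf 1_{\mathcal X})\big)\sum_S|g_{S,U_S}|.$$

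**Step 3: switches.** Let $Q=2^{\lceil32/\varepsilon\rceil}$ and $r=m+\lceil d/16\rceil$. There is an $(r+1)\times j$ matrix over $\mathbb F_Q$ with two properties:

- In the first $r$ rows, any $m$ columns are linearly independent.
- Every nontrivial combination of all the rows has at least $3d/4$ nonzero entries.

Indeed, a random matrix fails these with probabilities at most $2^jQ^{m-r}$ and $2^jQ^{r+1+3d/4-j}$. Both are at most $2^{-j}$ once $d\ge16$.

Let $\mathcal A$ be the span of the first $r$ rows and $\mathcal A'$ its translate by the last row. Regard words as $j$-subsets of $[j]\times\mathbb F_Q$. The families are disjoint. They have equal degree vectors, because both are uniform on any $m$ positions.

A *switch for $x$* is a copy of this configuration inside $[k]$ in which the zero word becomes $x$. Its *body* is $(\mathcal A\cup\mathcal A')\setminus\{x\}$. A Boolean function has the switch *off* if it equals $\mathbf 1_{\mathcal A}$ on the body, and *on* if it equals $\mathbf 1_{\mathcal A'}$ there. Turning the switch on adds exactly $W\mathbf 1_{\{x\}}$ to the degree vector.

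We place $2B(x)$ switches for each $x$, one after another. For each, fix a bijection from the zero word to $x$. Embed the other elements uniformly in $[k]\setminus x$, conditioned on the body avoiding all earlier bodies.

Without the conditioning, the image of $[j]\times\mathbb F_Q$ contains a given $m$-set $S$ with probability at most $(2Q/\ell)^{|S\setminus x|}$. Grouping by $S\cap x$ and using (2),

$$\mu:=\max_S\sum_x4B(x)(2Q/\ell)^{|S\setminus x|}\lesssim\Delta(B)\lesssim\ell^{d/2}.$$

Stop the process if some $m$-set lies in at least $2\mu+2k$ images. Until then, the union of the bodies has load at most $T=2Q^j(2\mu+2k)\lesssim\ell^{d/2}$.

Before conditioning, a given member of a new body meets $x$ in a fixed set of size $s\le j-3d/4$, and is uniform among $\binom{k-j}{j-s}$ possibilities. By (2), it belongs to an earlier body with probability $\lesssim T\ell^{\max\{m,s\}-j}\lesssim\ell^{-d/4}$. The same estimate holds after summing over the body. The conditioning is therefore possible and at most doubles probabilities.

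By Observation 3, the process stops early with probability at most $2^{-k}$. We obtain all the switches, with disjoint bodies whose union $\mathcal R$ has load at most $T$.

**Step 4: rounding.** For each $x$, set $B(x)$ of its switches on and the others off. This defines $f$ on $\mathcal R$. By (4), the map $\rho\mapsto W(\mathbf 1_{\mathcal R}W^+\rho)$ has $\ell_\infty$ operator norm $\lesssim T\ell^{-d}$, hence at most $1/4$. Therefore

$$W(\mathbf 1_{\mathcal R^c}W^+\rho)=W(\mathbf 1_{\mathcal R}(\varphi-f))$$

has a solution with $\|\rho\|_\infty\le2T$. Again by (4), $\|W^+\rho\|_\infty\le1/4$.

Outside $\mathcal R$, set $f(x)=1$ independently with probability $\varphi(x)+(W^+\rho)(x)$. The expectation of $Wf$ is now exactly $W\varphi$. By Hoeffding's inequality, $\|W\varphi-Wf\|_\infty\le\Theta$ except with probability at most $2^{k+1}e^{-2k}$. By hypothesis, this difference lies in $\mathcal L$. Step 2 writes it as $We$ with $|e|\le B$. For each $x$, toggling $|e(x)|$ switches in the appropriate direction removes the difference. $\square$

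## Appendix D: Proof of the Lower Bounds

Let $J=\{j_0,\dots,j_1\}$ be a window of levels with $j_0>m$ and $j_1-j_0>3m$. With $p$ fixed and $k\to\infty$, we say that $J$ has *small tails* if

$$\sum_{j\notin J}\pi_j|P(j)|\le o(1)\sum_j\pi_j|P(j)|\tag{5}$$

uniformly over polynomials $P$ of degree at most $m$. Put $D=L\binom km\le(3ek/m)^m$, where $L=\operatorname{lcm}(1,\dots,m)$ as before.

**Lemma 10.** *Suppose that $J$ has small tails and $Db^{3m-(j_1-j_0)}=o(1)$. Then there are symmetric $m$-immune functions $\varphi$ and $g_0$, supported on $J$ and with the same mean $1/2+o(1)$, such that $\varphi=1/2+o(1)$ uniformly on $J$ and the enumerator of $g_0$ lies in $D\mathbb Z[u]$.*

*Proof.* By (5), the functional $P\mapsto\sum_{j\notin J}\pi_jP(j)$ has norm $o(1)$ on the polynomials of degree at most $m$, viewed inside $L^1(J,\pi)$. By Hahn–Banach it equals $\sum_{j\in J}\pi_j\psi_jP(j)$ for some $\psi$ with $\|\psi\|_\infty=o(1)$. By Observation 1, $(1+\psi)\mathbf 1_J$ is immune with mean 1.

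For the second function, choose integers $r,s$ with $ra+s\beta=1$. Set $z=ru+s$ and $w=\beta u-a$. Then

$$u=az+sw,\qquad1=\beta z-rw,\qquad1+u=bz+(s-r)w.$$

Let $c_0=a^{j_0+m}\beta^{k-j_1+m}b^{m-k}\le b^{3m-(j_1-j_0)}$. With $\zeta=w/z$, these identities give

$$\frac{c_0(1+u)^k}{u^{j_0}}=(ab\beta)^mz^{j_1-j_0}\Big(1+\frac{s-r}b\zeta\Big)^k\Big(1+\frac sa\zeta\Big)^{-j_0}\Big(1-\frac r\beta\zeta\Big)^{j_1-k}.$$

Expand in $\zeta$ and keep the terms through $\zeta^m$. The factor $(ab\beta)^m$ clears their denominators, leaving an integer polynomial in $u$ of degree at most $j_1-j_0$. Multiplying by $u^{j_0}$ gives $A_0\in\mathbb Z[u]$ supported on $J$. Since $z\ne0$ at $u=a/\beta$,

$$A_0\equiv c_0(1+u)^k\pmod{(\beta u-a)^{m+1}}.$$

As $Dc_0=o(1)$, some integer multiple $c$ of $Dc_0$ equals $1/2+o(1)$. Take $\varphi=c(1+\psi)\mathbf 1_J$, and let $g_0$ be the symmetric function with enumerator $(c/c_0)A_0$. $\square$

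The difference $\varphi-g_0$ is null, so its enumerator has the form

$$(\beta u-a)^{m+1}\sum_{i=j_0}^{j_1-m-1}y_iu^i,\qquad y_i\in\mathbb R.\tag{6}$$

*Proof of Proposition 7.* We use the following consequence of [13, Theorem 1.4]. There is an absolute constant $C_1$ with this property. If $1\le m\le j\le k$, if $\alpha\binom js/\binom ks$ is an integer for $0\le s\le m$, and if

$$\min\Big\{\alpha,\binom kj-\alpha\Big\}\ge(C_1k/m)^{C_1m},$$

then some family of $\alpha$ distinct $j$-subsets of $[k]$ covers all $m$-sets equally often. Multiples of $D$ meet the integrality conditions, because $\binom ks$ divides $\binom km\binom ms$.

Let $m=\lfloor\delta k\rfloor$, and let $J$ consist of the levels within $\varepsilon pk$ of $pk$. The other levels have total probability at most $2e^{-2\varepsilon^2p^2k}$. By Lagrange interpolation at $\lfloor pk\rfloor,\dots,\lfloor pk\rfloor+m$, the maximum of $|P|$ on $[0,k]$ is at most $(2ek/m)^m$ times its maximum on these nodes. Each node has probability at least $e^{-(m+1)^2/(pqk)}/(k+1)$. Thus (5) and the other hypotheses of Lemma 10 hold if $\delta_0$ is small in terms of $\varepsilon$ and $p_0$.

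Round each $y_i$ in (6) to a nearest multiple of $D$, and add the resulting symmetric null function to $g_0$. We obtain an immune function whose level sums $\alpha_j$ are multiples of $D$ and differ from those of $\varphi$ by at most $Db^{m+1}$.

For $j\in J$, concavity of $h$ gives $\binom kj\ge2^{(1-\varepsilon)h(p)k}/(k+1)$, while $b^m\le2^{(1-2\varepsilon)h(p)k}$. For small $\delta_0$, both $Db^{m+1}$ and $(C_1k/m)^{C_1m}$ are therefore $o\big(\binom kj\big)$. Hence $\alpha_j=(1/2+o(1))\binom kj$, and the cited theorem applies on every level of $J$. By Observation 2, the indicator of the union of these families is the required function. $\square$

For small biases, the window must begin almost at the point allowed by Lemma 8.

**Lemma 11.** *Let $0<t<1$ and $0<\rho<(1-t)^2$, and let $p$ be small in terms of $t$ and $\rho$. Put $\lambda=pk$. If $m\le2t^2\lambda$ and $J$ contains all integers in $[\rho\lambda,8\lambda]$, then $J$ has small tails.*

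*Proof.* We first construct a comparison function. Let $\Gamma=\{e^{i\theta}:|\theta|\le\theta_0\}$, where $\theta_0=2\arcsin t$. On $\mathbb C\setminus\Gamma$ take the branch of $R(\omega)=\sqrt{(\omega-1)^2+4t^2\omega}$ asymptotic to $\omega$. It is negative on $(-\infty,1)$, and $R(0)=-1$. Define

$$\sigma(\omega)=\frac{(\omega+1+R(\omega))^2}{4\omega},\qquad V(\omega)=\operatorname{Re}\int_{e^{i\theta_0}}^\omega\sigma(z)\frac{dz}z.$$

The integrand is analytic at 0, and $\sigma(\omega)=\omega+2t^2+O(1/\omega)$ at infinity. The period around $\Gamma$ is thus imaginary. So $V$ is single-valued and harmonic off $\Gamma$, and equals $\operatorname{Re}\omega+2t^2\ln|\omega|+O(1)$ at infinity.

On the two sides of $\Gamma$,

$$\sigma(e^{i\theta})=\Big(\cos\tfrac\theta2\pm\sqrt{t^2-\sin^2\tfrac\theta2}\Big)^2\ge(1-t)^2.$$

The inequality holds because the two numbers being squared are positive, are at most $1+t$, and have product $1-t^2$. Since $\partial_\theta V=-\operatorname{Im}\sigma$, we have $V=0$ on $\Gamma$. For $\theta_0<\theta<\pi$, the value $\sigma=\big(\cos\frac\theta2+i\sqrt{\sin^2\frac\theta2-t^2}\big)^2$ has positive imaginary part. By this and conjugation symmetry, $V<0$ on the rest of the unit circle.

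Choose $\rho'$ with $\rho<\rho'<(1-t)^2$. In polar coordinates $r\partial_rV=\operatorname{Re}\sigma$, which exceeds $\rho'$ near $\Gamma$. On the unit circle away from $\Gamma$, $V$ is below a negative constant. Hence there is $r\in(0,1)$, depending only on $t$ and $\rho$, such that $V\le\rho'\ln r$ on $|\omega|=r$.

Now normalize $\sum_j\pi_j|P(j)|=1$, and put $G(\omega)=\sum_j\pi_jP(j)\omega^j$. Then $|G|\le1$ on the unit circle. Expanding $P$ in falling factorials shows that $G=(q+p\omega)^{k-m}F$ for a polynomial $F$ of degree at most $m$. Let $H=e^{\lambda(\omega-1)}F$. On $|\omega|\le2$ we have $|G|=|H|e^{O(p\lambda)}$, with an absolute implied constant.

The function $\ln|H|-\lambda V$ is subharmonic off $\Gamma$, bounded above at infinity, and at most $O(p\lambda)$ on $\Gamma$. By the maximum principle it is at most $O(p\lambda)$ everywhere. Cauchy's estimate on $|\omega|=r$ gives

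$$\pi_j|P(j)|\le e^{O(p\lambda)}r^{(\rho'-\rho)\lambda}\qquad(j\le\rho\lambda).$$

For the upper tail, $|F|\le e^{2\lambda+O(p\lambda)}$ on the unit circle, and its maximum on $|\omega|=2$ is at most $2^m$ times larger. Therefore

$$\pi_j|P(j)|\le e^{3\lambda+O(p\lambda)}2^{m-j}\le e^{O(p\lambda)}(e^3/64)^\lambda\qquad(j\ge8\lambda).$$

For small $p$ both bounds decay exponentially in $k$. Summing over $j$ proves (5). $\square$

*Proof of Proposition 6.* Put $\lambda=pk$ and $t=1/(1+\sqrt{2\kappa'})$. Then $2\kappa't^2=(1-t)^2>1/3$ and $m=\lfloor(1-\varepsilon)2t^2\lambda\rfloor<\lambda$. Take

$$j_0=\lceil(1-\varepsilon/2)(1-t)^2\lambda\rceil,\qquad j_1=\lfloor8\lambda\rfloor.$$

These satisfy

$$m\le(1-\varepsilon/2)j_0,\qquad j_0-\kappa'm\ge\varepsilon\lambda/6.\tag{7}$$

**The real solution.** Round $t$ up to a multiple $t'$ of $\varepsilon/16$. Then $(1-\varepsilon/2)(1-t)^2\le\rho:=(1-t')^2-\varepsilon/24$. There are finitely many possible pairs $(t',\rho)$, so Lemma 11 gives small tails for all $p$ below a threshold depending only on $\varepsilon$. Also $D\le(3eb)^\lambda$ and $j_1-j_0-3m\ge4\lambda-2$. Since $b\ge1/p$ is large, Lemma 10 supplies $\varphi$ and $g_0$.

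On level $j$, the degree vector of $g_0$ is constant and divisible by $D\binom jm/\binom km=L\binom jm$. By (3), it is the degree vector of an integer function.

**Moves.** For $0\le s\le m+1$ and $j_0\le i\le j_1-(m+1-s)$, a *move of type $(s,i)$* is a polynomial

$$\tau\cdot\prod_{v\in T}(\beta z_v-a)\prod_{v\in Y}z_v,\qquad\tau=\prod_{l=1}^s(z_{v_l}-z_{v'_l}),$$

where $|T|=m+1-s$, $|Y|=i-s$, and all indices are distinct. We call $\tau$ its *head*. Every move is an integer function supported on $J$, and is null by Observation 1.

Let $\mathcal V_s$ be the real span of the moves whose heads have at least $s$ factors. Every member of $\mathcal V_{m+1}$ has zero degree vector on each level, because an $m$-set misses one of any $m+1$ disjoint pairs.

For $s\le m$, two moves of type $(s,i)$ with the same head differ by an element of $\mathcal V_{s+1}$. It suffices to check this when one index of $T$ or $Y$ is replaced by an unused index, since such replacements connect all choices of $(T,Y)$.

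- A replacement in $T$ changes the move by $\beta$ times a move of type $(s+1,i+1)$.
- A replacement in $Y$ produces a new difference factor. After one factor $\beta z_v-a$ is expanded, the change is a combination of moves of types $(s+1,i+1)$ and $(s+1,i)$.

Each such move is therefore congruent modulo $\mathcal V_{s+1}$ to the average $\bar v_{\tau,i}$ of all moves of that type and head. This average is supported on the levels $i+l$ with $0\le l\le m+1-s$, where

$$\bar v_{\tau,i}(x)=\frac{\binom{m+1-s}l\beta^l(-a)^{m+1-s-l}}{\binom{k-2s}{i+l-s}}\sum_{S\subseteq x,\,|S|=s}\tau(S).\tag{8}$$

In particular, it depends linearly on $\tau$, viewed as a function on $\Omega_s$.

The heads with $s$ factors form one orbit under permutations of $[k]$, and each is supported on $2^s$ sets. Sample $2k\binom ks$ of them. By Lemma 9 and Observation 3, we obtain a family $\mathcal T_s$ that spans all these heads, with each $s$-set in the support of at most $2^{s+3}k$ members. Thus the $\bar v_{\tau,i}$ with $\tau\in\mathcal T_s$ span $\mathcal V_s$ modulo $\mathcal V_{s+1}$.

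**The perturbation.** By (6), $\varphi-g_0\in\mathcal V_0$. For $s=0,\dots,m$ in turn, express the current remainder modulo $\mathcal V_{s+1}$ using these spanning averages. Split each coefficient into its integer and fractional parts. In the integer part, replace the average by a single move of the same type and head. Subtracting both parts leaves a remainder in $\mathcal V_{s+1}$. In the end,

$$\varphi-\eta=g_0+e+v,$$

where $e$ is integer-valued, $v\in\mathcal V_{m+1}$, and $\eta$ is a combination of the spanning averages with coefficients in $[0,1)$. So $\varphi-\eta$ is immune and supported on $J$, and on each level it has the degree vector of an integer function.

It remains to bound $\eta$. We have $\beta\le a/p$ and $\binom{k-2s}{i+l-s}\ge(16p)^{-(i+l-s)}$. The fraction in (8) therefore has absolute value at most

$$2^{m+1}16^{j_1}a^{m+1-s}p^{i-s}\le2^{m+1}16^{j_1}p^{\,j_0-\kappa'(m+1)},$$

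where we used $\max\{a,1/p\}=p^{-\kappa'}$. A point of the window has at most $2^{j_1}$ subsets. Summing over $s$, $i$ and $\mathcal T_s$, and using (7), gives

$$\|\eta\|_\infty\le k^{O(1)}\,p^{-\kappa'}\big(Kp^{\varepsilon/6}\big)^\lambda$$

for an absolute constant $K$. If $p_0$ is small enough, this tends to zero as $k\to\infty$.

**The Boolean function.** For large $k$, the function $\varphi-\eta$ takes values in $[1/4,3/4]$ on the window. Each $j\in J$ satisfies $m\le(1-\varepsilon/2)j$, $k/j\ge1/(8p)$ and $k\le2^j$. For small $p_0$, Theorem 5 applies on every such level. Let $f$ consist of the resulting Boolean functions, with $f=0$ on the other levels. By Observation 2, $f-(\varphi-\eta)$ is null. Hence $f$ is $m$-immune with mean $1/2+o(1)$. $\square$

*Proof of Theorems 2 and 3.* Proposition 7 with $p_0=p$ and a small $\delta$ gives the lower bound of Theorem 3. Its upper bound was proved in Appendix B.

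For Theorem 2, note that $p\log(1/p)\le h(p)\le p\log(e/p)$. Hence $\kappa'/\kappa$ and $\kappa''/\kappa$ tend to 1 as $p\to0$, uniformly in $a$. Proposition 6, applied with $\varepsilon/2$, and the first bound in (1) prove the theorem for all $p$ below some $p_0(\varepsilon)$.

For $p\ge p_0$ and $b\to\infty$ we have, uniformly, $\log a\sim\log b$ and $\kappa\to\infty$. Thus $\gamma(p)\sim h(p)/\log b$, which tends to zero. Proposition 7, applied with $\varepsilon/4$, and the second bound in (1) complete the proof. $\square$
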